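# A Global Error Bound at Infeasible Points of Strongly Monotone Variational Inequality Problems without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a variational inequality with differentiable convex constraints, Zhao and Huang estimated the distance from a feasible point to a KKT solution by the optimal value of a trust region subproblem. We extend this estimate to all points of $\mathbb R^n$, assuming that the mapping is strongly monotone and Lipschitz continuous at the solution, but not that multipliers exist. The coefficients of the optimal value are the best possible. For analytic constraints, infeasibility adds only a multiple of the distance to the feasible set, whereas for $C^\infty$ constraints the square root of this distance can be necessary. For polynomial constraints of degree at most $p$, the added term is at most a multiple of $\delta+\delta^\theta$, where $\delta$ is the distance to the linearized feasible set and $\theta\ge p^{1-n}$ is explicit. The exponent $p^{1-n}$ is optimal for every even $p$ and every $n\ge2$.

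**Keywords:** variational inequality, optimal value function, strongly monotone, error bound, facial reduction.

## 1. Introduction and symbols

Variational inequalities give a common form to optimization, complementarity and equilibrium problems [1]. Trust region methods [2] treat nonlinear constraints by linearizing them, so their iterates are usually infeasible. When constraint qualifications fail, the solution may also have no Lagrange multiplier. We ask how well the trust region subproblem measures the error in this situation.

The variational inequality problem (*VIP*) asks for $x^*\in S$ with

$$\langle F(x^*),y-x^*\rangle\ge0\quad\forall y\in S,\qquad S=\{y\in\mathbb R^n\mid c_i(y)\le0,\ i=1,\dots,m\}.$$

Throughout, $F:\mathbb R^n\to\mathbb R^n$ is continuous, the $c_i:\mathbb R^n\to\mathbb R$ are convex and continuously differentiable, and $x^*$ is a solution. It is a *KKT point* if $F(x^*)+\sum_i\mu_i\nabla c_i(x^*)=0$ for some $\mu_i\ge0$ with $\mu_ic_i(x^*)=0$.

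Write $P(\cdot|A)$ for the Euclidean projection onto $A$. For $x\in\mathbb R^n$ put

$$\ell_i(x;y)=c_i(x)+\langle\nabla c_i(x),y-x\rangle,\qquad S(x)=\{y\mid \ell_i(x;y)\le0,\ i=1,\dots,m\},$$

$$\hat x=P(x|S(x)),\qquad \delta=\delta(x)=\|x-\hat x\|,\qquad r=\|x-x^*\|.$$

Then $\delta=0$ exactly when $x\in S$. Convexity gives $\ell_i(x;y)\le c_i(y)$, so $S\subseteq S(x)$. Since projections are nonexpansive,

$$\delta\le\operatorname{dist}(x,S)\le r,\qquad \operatorname{dist}(\hat x,S)\le\operatorname{dist}(x,S),\qquad\|\hat x-x^*\|\le r.\tag{1}$$

A ball centred at an infeasible $x$ may miss $S(x)$. Following the idea of composite-step methods [2], we centre the subproblem at $\hat x$. Its *optimal value function* is

$$\Phi(x,\Delta)=\sup_{y\in S(x),\ \|y-\hat x\|\le\Delta}\Big\{\langle F(x),\hat x-y\rangle-\tfrac12\langle B(x)(y-\hat x),y-\hat x\rangle\Big\}\ge0 .$$

Here $B(x)$ is symmetric positive semidefinite, and $\|B(x)\|\le\beta$ for a constant $\beta>0$. For $x\in S$ this is the function of Zhao and Huang [3].

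Let $\chi=1$ if $\Phi(x,\Delta)<\Phi(x,\infty)$, and $\chi=0$ otherwise. If the multiplier $\lambda_0^*$ of the ball constraint is zero, then removing the ball does not change the optimal value. Hence $\chi\le\operatorname{sign}(\lambda_0^*)$.

We use the following conditions, with $\alpha>0$, and say each time for which $x$ they are required:

$$\langle F(x)-F(x^*),x-x^*\rangle\ge\alpha r^2,\tag{M}$$

$$\|F(x)-F(x^*)\|\le L_1r,\tag{L}$$

$$\|\nabla c_i(x)-\nabla c_i(x^*)\|\le L_2r.\tag{G}$$

Finally, set $\kappa=\min\{1,\alpha/\beta\}$, $\eta=(\alpha\kappa-\beta\kappa^2/2)^{-1/2}$ and

$$\Psi(x,\Delta)=\eta\,\Phi(x,\Delta)^{1/2}+\frac{\chi}{\alpha}\cdot\frac{\Phi(x,\Delta)}{\Delta}.$$

When $\beta\ge\alpha$, we have $\eta=\sqrt{2\beta}/\alpha$. The letter $C$ denotes positive constants that may depend on the problem, but not on $x$ or $\Delta$.

The main theorem of [3] states that

$$r\le\eta_1\Phi(x,\Delta)^{1/2}+\alpha^{-1}\operatorname{sign}(\lambda_0^*)\,\Phi(x,\Delta)/\Delta\qquad\forall x\in S,$$

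provided that $x^*$ is a KKT point and (M), (L), (G) hold on $S$. The constant $\eta_1$ depends on $L_1$, $L_2$ and the multipliers. Related estimates for optimization problems are in [4].

Without the ball, $\Phi$ agrees on $S$ with the linearized gap function of [5], see also [6], and it dominates the regularized gap function. Under strong monotonicity the latter is known to give an error bound on $S$ [7, 8]. At infeasible points, the classical estimates use the exact projection onto $S$ [1, 9] or assume that multipliers exist [10, 11]. The bounds of [12] for polynomial problems need no monotonicity, but they hold on compact subsets of $S$ under the Mangasarian–Fromovitz condition.

Without constraint qualifications, Hölder bounds on $\operatorname{dist}(x,S)$ in terms of the constraint violation are known for convex quadratic [13] and convex polynomial systems [14]. For degree $p$, the best general exponent that we know is $p^{-\min\{m,n\}}$, due to Yi, Li and Pong [15]. The usual passage from feasibility to the solution loses a square root, as in the perturbation theory of projections [16]. Since the constraint violation at $\hat x$ is locally $O(\delta^2)$, this route gives a local bound on $r$ in which $\delta$ has the exponent $p^{-\min\{m,n\}}$.

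Our main result is Theorem 3. Under (M) and (L) on $\mathbb R^n$, it shows that the square root is not lost when the constraints are analytic:

$$\|x-x^*\|\le\Psi(x,\Delta)+C\operatorname{dist}(x,S)\qquad\forall x\in\mathbb R^n,\ \Delta>0.$$

For polynomial constraints of degree at most $p$, with $p\ge2$, the last term can be replaced by $C(\delta+\delta^\theta)$. This bound is global, and $\theta\ge\max\{2p^{-\min\{m,n\}},p^{1-n}\}$.

These two estimates and their sharpness are the main contribution, and the key step is Lemma 3. Corollary 1, which contains the theorem of [3], and parts 1) and 2) of Theorem 3 adapt known arguments.

## 2. Properties of the optimal value function

We estimate $\Phi$ from below by testing it along a segment, as is customary for regularized gap functions [7, 8].

**Lemma 1** Let $x\in\mathbb R^n$, $z\in S(x)$ and $\rho>0$ satisfy

$$\|\hat x-z\|\ge\rho,\qquad\langle F(x),\hat x-z\rangle\ge\alpha\rho\|\hat x-z\|.$$

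Then $\rho\le\Psi(x,\Delta)$ for every $\Delta>0$.

**Proof.** For $0\le t\le\rho$, the point of the segment $[\hat x,z]$ at distance $t$ from $\hat x$ lies in $S(x)$. Its objective value is at least $\alpha\rho t-\beta t^2/2$.

If $\chi=0$ or $\kappa\rho\le\Delta$, the choice $t=\kappa\rho$ gives $\Phi(x,\Delta)\ge\rho^2/\eta^2$, which suffices. Otherwise $\chi=1$ and $\Delta<\kappa\rho\le\rho$. Taking $t=\Delta$, we get

$$\Phi(x,\Delta)\ge\alpha\rho\Delta-\frac{\beta\Delta^2}2\ge\frac{\Delta^2}{\kappa^2\eta^2}.$$

The first inequality gives $\rho\le\Phi/(\alpha\Delta)+\beta\Delta/(2\alpha)$. The two together give $\beta\Delta/(2\alpha)\le\Delta/\kappa\le\eta\Phi^{1/2}$. ∎

**Theorem 1** Suppose that (M) and (L) hold at $x\in\mathbb R^n$. Let $z\in S(x)$ and $\omega\ge0$ satisfy $\langle F(x^*),\hat x-z\rangle\ge-\omega r$, and put $\xi=\delta+\|z-x^*\|$. Then, for every $\Delta>0$,

$$r\le\Psi(x,\Delta)+\Big(1+\frac{L_1}\alpha\Big)\xi+\frac\omega\alpha .$$

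If $\xi=0$, condition (L) is not needed.

**Proof.** Let $u=\hat x-z$, so that $\|u-(x-x^*)\|\le\xi$. Then

$$\begin{aligned}\langle F(x),u\rangle&=\langle F(x)-F(x^*),x-x^*\rangle+\langle F(x)-F(x^*),u-(x-x^*)\rangle+\langle F(x^*),u\rangle\\&\ge\alpha r^2-(L_1\xi+\omega)r .\end{aligned}$$

Put $\rho=r-\xi-(L_1\xi+\omega)/\alpha$. If $\rho\le0$, there is nothing to prove. Otherwise $\rho\le r-\xi\le\|u\|\le r+\xi$, and

$$\alpha\rho\|u\|\le\alpha\rho r+\alpha r\xi=\alpha r^2-(L_1\xi+\omega)r\le\langle F(x),u\rangle .$$

Lemma 1 gives $\rho\le\Psi(x,\Delta)$. ∎

For a feasible point we may take $z=x^*$ and $\omega=0$.

**Corollary 1** If (M) holds on $S$, then $\|x-x^*\|\le\Psi(x,\Delta)$ for all $x\in S$ and $\Delta>0$.

Thus the theorem of [3] holds without (L), (G) or the KKT assumption. However, if $x^*$ is not a KKT point, then $\Phi(x^*,\Delta)>0$ (compare [3, Theorem 3]), so the estimate does not vanish at the solution. Once infeasible points are admitted, the residuals can always be made small. This is the penalty argument behind approximate optimality conditions such as that of [17].

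**Theorem 2** If (M) holds on $\mathbb R^n$, there are points $x^k\to x^*$ with $\delta(x^k)\to0$ and $\Phi(x^k,\infty)\to0$.

**Proof.** Let $G_k(x)=F(x)+k\sum_ic_i(x)_+\nabla c_i(x)$, where $a_+=\max\{a,0\}$. Since $\langle\nabla c_i(x),x-x^*\rangle\ge c_i(x)$, we have

$$\langle G_k(x),x-x^*\rangle\ge\alpha r^2+\langle F(x^*),x-x^*\rangle+k\sum_ic_i(x)_+^2.\tag{2}$$

The right side is positive for $r>\|F(x^*)\|/\alpha$. By Brouwer's theorem, $G_k$ has a zero $x^k$, and $\|x^k-x^*\|\le\|F(x^*)\|/\alpha$.

By (2), each cluster point $\bar x$ of this sequence is feasible and satisfies $\alpha\|\bar x-x^*\|^2\le-\langle F(x^*),\bar x-x^*\rangle\le0$. Hence $x^k\to x^*$, and $\delta(x^k)\to0$ by (1). For $y\in S(x^k)$,

$$\langle F(x^k),x^k-y\rangle=k\sum_ic_i(x^k)_+\langle\nabla c_i(x^k),y-x^k\rangle\le0 .$$

Therefore $\Phi(x^k,\infty)\le\|F(x^k)\|\,\delta(x^k)\to0$. ∎

## 3. A global error bound

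Without multipliers, the choice $z=x^*$ in Theorem 1 leads to a square root. We construct a better test point by splitting a vector inside a polyhedral cone. The splitting uses the classical idea of sign-conformal decomposition [18].

**Lemma 2** Let $K\subseteq\mathbb R^n$ be a polyhedral convex cone and $H$ a subspace. There is a constant $C_K$ such that every $h\in K$ can be written as

$$h=u+w,\qquad u\in K\cap H,\quad w\in K,\quad\|w\|\le C_K\operatorname{dist}(h,H).$$

**Proof.** Let $Q$ be the orthogonal projection onto $H^\perp$. The cone $K$ is the union of the finitely many polyhedral cones

$$K_\sigma=\{h\in K\mid\sigma_j(Qh)_j\ge0,\ j=1,\dots,n\},\qquad\sigma\in\{-1,1\}^n,$$

so it suffices to treat one of them. Fix finitely many generators $a_l$ of $K_\sigma$, and write $h=\sum_lt_la_l$ with $t_l\ge0$. Let $u$ be the sum of the terms with $Qa_l=0$, and let $w$ be the sum of the others.

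Choose $C$ such that $\|a_l\|\le C\|Qa_l\|_1$ whenever $Qa_l\ne0$. On $K_\sigma$ the function $\|Qh\|_1=\langle\sigma,Qh\rangle$ is linear. Hence

$$\|w\|\le C\sum_lt_l\|Qa_l\|_1=C\|Qh\|_1\le C\sqrt n\operatorname{dist}(h,H).\qquad∎$$

Let $I$ be the set of indices $i$ for which $c_i$ vanishes identically on $S$, and let $J$ be its complement. We use the following condition.

**(A)** For $i\in I$, the function $c_i$ vanishes on the affine hull $\operatorname{aff}S$. For $i\in J$, inequality (G) holds for all $x$ near $x^*$.

Condition (A) holds whenever all the $c_i$ are real analytic, because $S$ has nonempty interior in $\operatorname{aff}S$. This use of analyticity goes back to Rockafellar's faithfully convex functions [19]. Example 2 will show that (A) does not imply the existence of multipliers.

If $c_j(x^*)=0$ and (G) holds for $c_j$ at $x$, then convexity gives

$$\langle\nabla c_j(x^*),\hat x-x^*\rangle\le c_j(x)+\langle\nabla c_j(x^*),\hat x-x\rangle\le\ell_j(x;\hat x)+L_2r\delta\le L_2r\delta.\tag{3}$$

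This is the computation of [3, Lemma 3], applied to $\hat x$.

**Lemma 3** Assume (A), and put $\varepsilon=\delta+\operatorname{dist}(\hat x,\operatorname{aff}S)$. There are $r_0\in(0,1]$ and $C$ such that, whenever $r\le r_0$, some $z\in S(x)$ satisfies

$$\|z-x^*\|\le C\varepsilon,\qquad\langle F(x^*),\hat x-z\rangle\ge-C\varepsilon r .$$

**Proof.** By averaging points of $S$, we find $x^\circ\in S$ and $\gamma>0$ with $c_j(x^\circ)\le-\gamma$ for all $j\in J$. If $J=\emptyset$, take $x^\circ=x^*$ and $\gamma=1$. Put

$$H=\operatorname{aff}S-x^*,\qquad v=x^\circ-x^*\in H,\qquad J_0=\{j\in J\mid c_j(x^*)=0\},$$

$$K=\{h\mid\langle\nabla c_j(x^*),h\rangle\le0,\ j\in J_0\}.$$

By convexity, $\langle\nabla c_j(x^*),v\rangle\le-\gamma$ for $j\in J_0$.

We first record two facts. For $i\in I$, the affine function $\ell_i(x;\cdot)$ is bounded above by $c_i=0$ on $\operatorname{aff}S$, so it is constant there. Thus

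$$\nabla c_i(x)\perp H\qquad(i\in I,\ x\in\mathbb R^n).\tag{4}$$

Next, let $u\in K\cap H$ and $a>0$. For small $t>0$ the point $x^*+t(u+av)$ is feasible. Indeed, the constraints in $I$ vanish at this point, those in $J_0$ have negative derivative at $x^*$ in the direction $u+av$, and the rest are inactive at $x^*$. Applying the VIP and letting $a\to0$, we get

$$\langle F(x^*),u\rangle\ge0\qquad(u\in K\cap H).\tag{5}$$

Now let $x$ be close enough to $x^*$ that (G) holds for the indices in $J$, and put $\tau_1=L_2r\delta/\gamma$. By (3), the vector $\hat x-x^*+\tau_1v$ belongs to $K$. Its distance to $H$ is at most $\varepsilon$, and $\varepsilon\le2r$ by (1). Lemma 2 gives

$$\hat x-x^*+\tau_1v=u+w,\qquad u\in K\cap H,\quad w\in K,\quad\|w\|\le C_K\varepsilon\le2C_Kr .$$

Define

$$z_0=x^*+w,\qquad\tau_2=L_2r\|w\|/\gamma,\qquad z=(1-\tau_2)z_0+\tau_2x^\circ .$$

Choose $r_0$ so small that $r\le r_0$ also ensures $\tau_2\le1$ and $c_j(z_0)\le0$ for $j\in J\setminus J_0$. We check the linearized constraints at $z_0$.

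- For $i\in I$, we have $z_0-\hat x=\tau_1v-u\in H$. So (4) gives $\ell_i(x;z_0)=\ell_i(x;\hat x)\le0$.
- For $j\in J\setminus J_0$, we have $\ell_j(x;z_0)\le c_j(z_0)\le0$.
- For $j\in J_0$, the relations $\ell_j(x;x^*)\le0$ and $w\in K$ give
$$\ell_j(x;z_0)\le\langle\nabla c_j(x),w\rangle\le\langle\nabla c_j(x)-\nabla c_j(x^*),w\rangle\le\gamma\tau_2 .$$

Moreover, $x^\circ\in S(x)$, and $\ell_j(x;x^\circ)\le-\gamma$ for $j\in J_0$. It follows that $z\in S(x)$.

Finally, $\|z-z_0\|=\tau_2\|v-w\|\le C\varepsilon r$, so $\|z-x^*\|\le C\varepsilon$. Also,

$$\hat x-z=u-\tau_1v-(z-z_0),$$

which differs from $u$ by at most $C\varepsilon r$ in norm. The second assertion now follows from (5). ∎

To treat distant points as well, we rescale. Put

$$\tilde x=x^*+\frac{\hat x-x^*}{1+r}.$$

By (1), $\|\tilde x-x^*\|\le1$.

**Lemma 4** Assume (A), and let (M) and (L) hold on $\mathbb R^n$. Then

$$r\le\Psi(x,\Delta)+C\big(\delta+\operatorname{dist}(\tilde x,S)\big)\qquad\forall x\in\mathbb R^n,\ \Delta>0 .$$

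**Proof.** If $r\le r_0$, then

$$\operatorname{dist}(\hat x,\operatorname{aff}S)=(1+r)\operatorname{dist}(\tilde x,\operatorname{aff}S)\le2\operatorname{dist}(\tilde x,S),$$

and we apply Theorem 1 to the point $z$ of Lemma 3.

Suppose that $r>r_0$. Using the VIP at $P(y|S)$ gives

$$\langle F(x^*),y-x^*\rangle\ge-\|F(x^*)\|\operatorname{dist}(y,S)\qquad\forall y\in\mathbb R^n.\tag{6}$$

Take $y=\tilde x$ and multiply by $1+r$. This shows that Theorem 1 applies with $z=x^*$ and $\omega=(1+1/r_0)\|F(x^*)\|\operatorname{dist}(\tilde x,S)$. ∎

Now let the $c_i$ be convex polynomials of degree at most $p$, where $p\ge2$. We estimate $\operatorname{dist}(\tilde x,S)$ by facial reduction [20], in the manner of [13, 15, 21].

Let $M\supseteq S$ be an affine set. Call $c_i$ *curved on* $M$ if its restriction to $M$ is not affine. Call $M$ *regular* if some point of $S$ strictly satisfies all the constraints that are curved on $M$.

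Suppose that $M$ is not regular. The theorem of the alternative [22, Theorem 21.2], applied in $M$, gives weights $\nu_i\ge0$, positive for at least one curved constraint, such that

$$g=\sum_i\nu_ic_i\ge0\quad\text{on }M.$$

A sum of convex functions is affine only if each term is affine. Hence $g$ is not identically zero on $M$. Its zero set $M'$ in $M$ is convex and contains $S$. Since $g$ is a polynomial, $M'$ is affine. Every $c_i$ with $\nu_i>0$ is affine on $M'$.

Passing from $M$ to $M'$ therefore lowers both the dimension and the number of curved constraints. Repeating this step produces a chain

$$\mathbb R^n=M_0\supsetneq M_1\supsetneq\dots\supsetneq M_s\supseteq S,\qquad s\le\min\{m,n\},$$

in which $M_s$ is regular and $M_k$ is the zero set in $M_{k-1}$ of a combination $g_k$ as above. Fix a shortest such chain and call $s$ the *singularity degree*. Define

$$\theta=\begin{cases}\min\{1,\,2p^{-s}\},&s<n,\\ p^{1-n},&s=n.\end{cases}\tag{7}$$

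**Lemma 5** For such polynomial constraints there are $\delta_0\in(0,1]$ and $C$ such that $\operatorname{dist}(\tilde x,S)\le C\delta^\theta$ for every $x\in\mathbb R^n$ with $\delta\le\delta_0$.

**Proof.** Translate so that $x^*=0$. Then the $M_k$ are subspaces and $\|\tilde x\|\le1$.

Let $q$ be a nonnegative convex polynomial of degree at most $p$ on a subspace, with $q(0)=0$. The maximum of $t\mapsto q(tu)$ on $[0,1]$ is $q(u)$. By equivalence of norms, the coefficients of this univariate polynomial have absolute value at most $Cq(u)$. Therefore

$$q(Tu)\le CT^pq(u)\quad(T\ge1),\qquad0\le\langle\nabla q(u),u\rangle\le Cq(u).\tag{8}$$

*Step 1: the constraint violation at $\tilde x$.* Fix $i$ and take $q(u)=c_i(u)-\ell_i(0;u)$. For $\|h\|\le1$, convexity and (8) give

$$0\le q(x+h)\le\tfrac12q(2x)+\tfrac12q(2h)\le C(1+q(x)).$$

By equivalence of norms on polynomials in $h$ of degree at most $p$, it follows that

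$$\|\nabla c_i(x)\|+\max_{\|h\|\le1}\|\nabla^2c_i(x+h)\|\le C(1+q(x)).$$

Since $\ell_i(x;\hat x)\le0$, we have $c_i(x)\le\delta\|\nabla c_i(x)\|$. Consequently

$$q(x)\le C\delta(1+q(x))+C(1+r).$$

If $\delta_0$ is small enough, this gives $q(x)\le C(1+r)$. Taylor's formula then yields $c_i(\hat x)\le C(1+r)\delta^2$. By convexity and $c_i(0)\le0$,

$$c_i(\tilde x)\le\frac{c_i(\hat x)}{1+r}\le C\delta^2.\tag{9}$$

*Step 2: the distance to $M_s$.* Put $y_k=P(\tilde x|M_k)$ and $d_k=\|\tilde x-y_k\|$. Then $\|y_k\|\le1$, $d_k\le1$ and $d_0=0$.

The argument for (4) shows that $g_k$ is invariant under translations by $M_k$. It is also positive on the unit sphere of $M_{k-1}\cap M_k^\perp$. Apply (8) to a nonzero vector $u$ of this subspace with $\|u\|\le1$, taking $T=1/\|u\|$. This gives

$$\operatorname{dist}(y,M_k)^p\le Cg_k(y)\qquad(y\in M_{k-1},\ \|y\|\le1).$$

By (9) and the Lipschitz continuity of $g_k$ on the unit ball, $g_k(y_{k-1})\le C(\delta^2+d_{k-1})$. Hence

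$$d_k\le d_{k-1}+\operatorname{dist}(y_{k-1},M_k)\le C(\delta^2+d_{k-1})^{1/p}.\tag{10}$$

Induction gives $d_s\le C\delta^{2/p^s}$.

If $s=n$, the first step can be improved. In this case $M_1=a^\perp$ for a unit vector $a$. Thus $g_1(y)=\varphi(\langle a,y\rangle)$, where $\varphi$ is a nonnegative convex polynomial vanishing only at $0$. Let $t=\langle a,x\rangle$. Adding the inequalities $\ell_i(x;\hat x)\le0$ with the weights of $g_1$ gives $\varphi(t)\le\delta|\varphi'(t)|$. By (8), $|t\varphi'(t)|\le C\varphi(t)$, so $|t|\le C\delta$. Therefore $d_1\le|\langle a,\hat x\rangle|\le C\delta$, and (10) gives $d_n\le C\delta^{p^{1-n}}$.

In all cases, $d_s\le C\delta^\theta$.

*Step 3: the distance to $S$.* By (9) and Step 2, $c_i(y_s)\le C\delta^\theta$ for all $i$. Hoffman's theorem [23] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. It gives a point $y'\in M_s$ that satisfies all the constraints which are affine on $M_s$, with $\|y'-y_s\|\le C\delta^\theta$. At $y'$ the curved constraints have values at most $b=C\delta^\theta$.

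Since $M_s$ is regular, there are a fixed $y^\circ\in S$ and $\gamma'>0$ such that the curved constraints are at most $-\gamma'$ at $y^\circ$. The point $(\gamma'y'+by^\circ)/(\gamma'+b)$ is feasible by convexity, and it lies within $C\delta^\theta$ of $\tilde x$. ∎

**Theorem 3** Let $x^*$ solve the VIP, and let (M) and (L) hold on $\mathbb R^n$. The following estimates hold for all $x\in\mathbb R^n$ and all $\Delta>0$.

1) With no further assumption,
$$\|x-x^*\|\le\Psi(x,\Delta)+\Big(1+\frac{L_1}\alpha\Big)\delta(x)+\Big(\frac{\|F(x^*)\|}{\alpha}\operatorname{dist}(x,S)\Big)^{1/2}.$$

2) If $x^*$ is a KKT point with multipliers $\mu_i$, and (G) holds on $\mathbb R^n$ for all $i$, then
$$\|x-x^*\|\le\Psi(x,\Delta)+\Big(1+\frac{L_1+L_2\sum_i\mu_i}\alpha\Big)\delta(x).$$

3) If (A) holds, and in particular if the $c_i$ are real analytic, then
$$\|x-x^*\|\le\Psi(x,\Delta)+C\operatorname{dist}(x,S).$$

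4) If the $c_i$ are polynomials of degree at most $p$, with $p\ge2$, and $\theta$ is given by (7), then
$$\|x-x^*\|\le\Psi(x,\Delta)+C\big(\delta(x)+\delta(x)^\theta\big).$$

**Proof.** 1) Put $a=\|F(x^*)\|\operatorname{dist}(x,S)/\alpha$. The claim is clear if $r\le\sqrt a$. Otherwise, (1) and (6) allow $z=x^*$ and $\omega=\alpha a/r$ in Theorem 1, and $\omega/\alpha\le\sqrt a$.

2) If $\mu_i>0$, then $c_i(x^*)=0$. So (3) gives

$$\langle F(x^*),\hat x-x^*\rangle=-\sum_i\mu_i\langle\nabla c_i(x^*),\hat x-x^*\rangle\ge-L_2r\delta\sum_i\mu_i .$$

Apply Theorem 1 with $z=x^*$.

3) Convexity of the distance function and (1) give $\operatorname{dist}(\tilde x,S)\le\operatorname{dist}(\hat x,S)\le\operatorname{dist}(x,S)$. Also $\delta\le\operatorname{dist}(x,S)$. Apply Lemma 4.

4) Polynomials satisfy (A), so Lemma 4 applies. If $\delta\le\delta_0$, use Lemma 5. If $\delta>\delta_0$, use $\operatorname{dist}(\tilde x,S)\le1\le\delta/\delta_0$. ∎

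For fixed $\Delta$, each right side tends to zero along the sequence of Theorem 2. The estimates are therefore informative even when there is no multiplier.

**Corollary 2** Let (M) and (L) hold on $\mathbb R^n$, and let each $c_i$ be affine or a strictly convex quadratic. Then

$$\|x-x^*\|\le\Psi(x,\Delta)+C\delta(x)\qquad\forall x\in\mathbb R^n,\ \Delta>0 .$$

**Proof.** If $s>0$, then $g_1$ is strictly convex, so $M_1$ is a single point and is regular. Hence $s\le1$, and (7) with $p=2$ gives $\theta=1$. ∎

## 4. Sharpness of the error bound

**Example 1** *Neither coefficient in $\Psi$ can be decreased.* Take $n=m=1$, $c_1(x)=-x$, $F(x)=\alpha x$ and $B(x)=\beta$. Then $x^*=0$, and for $x>0$,

$$\Phi(x,\Delta)=\max_{0\le t\le\min\{x,\Delta\}}\big(\alpha xt-\beta t^2/2\big).$$

For $\Delta\ge x$, we have $\chi=0$ and $\eta\Phi^{1/2}=x$. As $\Delta\to0$, we have $\Phi\to0$ and $\Phi/(\alpha\Delta)\to x$. So each coefficient is optimal, whatever value is given to the other.

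**Example 2** *The exponent $p^{1-n}$ cannot be increased.* Let $p\ge2$ be even and $n\ge2$. We use a chain of constraints of the kind familiar from [13, 21]:

$$c_1(x)=x_1^p,\qquad c_i(x)=x_i^p-x_{i-1}\quad(2\le i\le n),\qquad F(x)=x-e_n,$$

where $e_n$ is the last coordinate vector. Then $S=\{0\}$. The solution $x^*=0$ is not a KKT point, because every $\nabla c_i(0)$ is orthogonal to $e_n$.

For small $t>0$, define $\bar y$ and $x$ by

$$\bar y_i=t^{p^{n-i}}\quad(1\le i\le n),\qquad x_1=\frac p{p-1}\bar y_1,\qquad x_i=\bar y_i\quad(i\ge2).$$

Substitution gives $\ell_i(x;\bar y)=0$ for every $i$. The first linearized constraint is $y_1\le\bar y_1$, and $\bar y$ is the projection of $x$ onto this half-space. Hence

$$\hat x=\bar y,\qquad\delta=\frac{t^{p^{n-1}}}{p-1}.$$

Take $t$ so small that $x_i\le\frac12$ and $px_i^{p-1}\le\frac12$ for all $i$. Define

$$\lambda_{n+1}=1,\qquad\lambda_i=\frac{\lambda_{i+1}-x_i}{px_i^{p-1}}\quad(i=n,\dots,1).$$

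Then all $\lambda_i\ge1$, and $\sum_{i=1}^n\lambda_i\nabla c_i(x)=-F(x)$. For $y\in S(x)$ it follows that

$$\langle F(x),\hat x-y\rangle=\sum_{i=1}^n\lambda_i\ell_i(x;y)\le0 .$$

Thus $\Phi(x,\Delta)=0$ for every $\Delta$, while

$$\|x-x^*\|=\operatorname{dist}(x,S)\ge t=\big((p-1)\delta\big)^{p^{1-n}}.$$

Letting $t\to0$ shows that part 4) of Theorem 3 fails for any larger exponent, even with larger coefficients in $\Psi$. It also shows that part 3) fails for any higher power of $\operatorname{dist}(x,S)$.

The singularity degree of this system is $n$. Indeed, a combination $\sum_i\nu_ic_i$ that is nonnegative on $\{x_1=\dots=x_k=0\}$ has zero derivative at the origin along this subspace. Hence $\nu_i=0$ for $i\ge k+2$, and each reduction step removes just one variable.

Adding unconstrained variables, with $F_j(x)=x_j$ in the new coordinates, changes neither the singularity degree nor the computation. For quadratic constraints, the exponent $\theta=2^{1-s}$ is therefore optimal for every $s$ with $2\le s\le n$.

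**Example 3** *Analyticity cannot be replaced by $C^\infty$ smoothness.* Choose a convex $C^\infty$ function $\varphi$ on $\mathbb R$ such that $\varphi=0$ on $(-\infty,0]$, $0<\varphi'\le1$ on $(0,\infty)$, and $\varphi'=1$ on $[1,\infty)$. For $k\ge2$ and $x\in\mathbb R^2$, put

$$t_k=2^{-k},\qquad h_k(x)=x_2-t_kx_1-t_k^2,\qquad a_2=1,\qquad a_{k+1}=\tfrac12t_k^2\varphi'(t_k^2)a_k .$$

Then $\sum_{j>k}a_j\le t_k^2\varphi'(t_k^2)a_k$. Consider the single constraint

$$c(x)=\sum_{k\ge2}a_k\varphi(h_k(x)).$$

This function is convex and $C^\infty$, and its gradient is globally Lipschitz continuous. Its feasible set is $S=\{x\mid h_k(x)\le0\ \forall k\}$. This set contains $[0,\infty)\times\{0\}$ and lies in $\{x_2\le0\}$.

Let $F(x)=x-e_2$ and let $B(x)$ be the identity, so that $x^*=0$, $\alpha=\beta=1$ and $\eta=\sqrt2$. At the points $x^k=(t_k(1-3t_k^2),\,3t_k^2)$ we have

$$h_k(x^k)>t_k^2,\qquad h_j(x^k)<0\quad(j<k),\qquad-F(x^k)=(1-3t_k^2)(-t_k,1).$$

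Consequently $\nabla c(x^k)=\sum_{j\ge k}b_j(-t_j,1)$, with $b_j\ge0$, $b_k>0$ and $\sum_{j>k}b_j\le t_k^2b_k$. So $\nabla c(x^k)$ is a positive multiple of a vector $(-\tau_k,1)$ with $|\tau_k-t_k|\le t_k^3$.

Since $x^k$ is infeasible, $\hat x^k$ lies on the boundary of the half-plane $S(x^k)$. Therefore

$$\langle F(x^k),\hat x^k-y\rangle\le t_k^3\|y-\hat x^k\|\qquad\forall y\in S(x^k).$$

It follows that $\Phi(x^k,\Delta)\le\min\{t_k^6/2,\ t_k^3\Delta\}$. For every $\Delta>0$ we obtain

$$\Psi(x^k,\Delta)\le2t_k^3,\qquad\delta(x^k)\le\operatorname{dist}(x^k,S)\le3t_k^2,\qquad\|x^k-x^*\|\ge t_k/2 .$$

Hence the exponent $\frac12$ in part 1) of Theorem 3 cannot be increased, even for one $C^\infty$ constraint in the plane.

## 5. Conclusion

For a mapping that is strongly monotone and Lipschitz continuous at the solution, the trust region value function and a feasibility term bound the error on all of $\mathbb R^n$, whether or not multipliers exist. The feasibility term is linear in $\operatorname{dist}(x,S)$ for analytic convex constraints, and this can fail for $C^\infty$ ones. For convex polynomial constraints it can be expressed through the distance to the linearized feasible set.

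The resulting exponent is optimal in terms of the dimension and the even degree, and for quadratic constraints it is also optimal in terms of the singularity degree. We have not shown that $2p^{-s}$ is optimal for $p>2$ and $0<s<n$. The constants $C$ in parts 3) and 4) of Theorem 3 are not explicit.
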